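\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Every Formally Real Skew Field with Involution Has an Extension Satisfying the Spectral Theorem}
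\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A skew field with an involution is \emph{formally real} if no sum of non-zero Hermitian squares $x^*x$ vanishes. We prove that this condition is necessary and sufficient for it to lie in a skew field with involution over which every Hermitian matrix is unitarily diagonalisable. This is a non-commutative form of the theorem of Artin and Schreier, in which orderings are replaced by signatures with real values. The extensions that we construct satisfy Sylvester's law of inertia and a transfer principle, and they admit singular value and Schur decompositions. The proof rests on an exact formula for the Witt index of Hermitian forms over two free constructions of skew fields.

We apply the theorem to Gutin's questions about wild quivers. The $*$-square roots that Householder's algorithm needs do not exist in the free field, and adjoining them freely does not diagonalise even a $2\times2$ matrix. Our extensions do more. If the vertices of a doubly-signed quiver carry $\RR$, $\CC$ or $\HH$ with their standard involutions, then one embedding diagonalises all Hermitian matrices over its path $*$-algebra, and it keeps distinct the unitary similarity classes of those of degree one.
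\end{abstract}

\section{Introduction}

Hermitian matrices over $\RR$, $\CC$ and $\HH$ are unitarily diagonalisable. For a commutative field with the trivial involution, the theory of Artin and Schreier~\cite{AS} says when this can be achieved by enlarging the field: the field must be formally real, and then a real closure suffices. This paper proves the corresponding theorem for skew fields with an involution, which we call \emph{$*$-fields}.

The question comes from Gutin's thesis~\cite{Gutin}. There the algorithms of numerical linear algebra are run over $*$-algebras by overloading seven operations: the four of arithmetic, the adjoint, indexing, and the \emph{$*$-square root}, which returns some $z$ with $z^*z=s$. A matrix problem is encoded as unitary similarity of Hermitian matrices over the path $*$-algebra of a doubly-signed quiver. For the classical decompositions, commutative fields supply the quotients that the algorithms need. For the wild quiver with two loops, which encodes pairs of real symmetric matrices under orthogonal similarity, a non-commutative skew field is needed. Gutin asks whether the required $*$-square roots exist in Cohn's free field, whether a Jacobi-type method can be completed in a skew field, and what it would return~\cite[Sections~6.5 and~9.3]{Gutin}. Behind these questions lies the problem of whether any $*$-field containing the free field satisfies the spectral theorem.

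\subsection{Three Outcomes: Real Closure, Matrix Decompositions and Wild Quivers}

A \emph{signature} on a $*$-field $D$ assigns a real number $\sigma(h)$ to each invertible Hermitian matrix $h$. It is invariant under congruence and additive under direct sums, and it satisfies $\sigma(\pm1)=\pm1$, $\sigma(-h)=-\sigma(h)$ and $|\sigma(h)|\le n$ for $h$ of size $n$. We call $(D,\sigma)$ a \emph{signed field}.

\begin{mainthm}[Real closure]\label{thm:A}
For a $*$-field $D$ of characteristic $0$, the following are equivalent:
\begin{enumerate}
\item $D$ is formally real;
\item $D$ has a signature;
\item $D$ is contained in a $*$-field over which every Hermitian matrix is unitarily similar to a diagonal matrix.
\end{enumerate}
\end{mainthm}

The role of real closed fields is played by the \emph{closed} signed fields of Definition~\ref{def:closed}. They are taken over a central base field $k$, which is $\QQ$ or $\RR$.

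\begin{mainthm}[Decompositions over closed fields]\label{thm:B}
Every signed field has a closed extension. Let $\Omega$ be closed.
\begin{enumerate}
\item Hermitian matrices of the same size over $\Omega$ are congruent if and only if they have the same rank and signature. Every sum of Hermitian squares is a Hermitian square.
\item Every Hermitian matrix over $\Omega$ is unitarily similar to a diagonal matrix.
\item Let $k=\RR$. Every Hermitian $H$ is unitarily similar to $\diag(s_1,\dots,s_j)\oplus\lambda I$, with $s_i\in\RR$ and $\lambda$ transcendental over $\RR$; either part may be empty. Hermitian matrices $H,H'$ of the same size are unitarily similar if and only if $H-sI$ and $H'-sI$ have the same rank and signature for all $s\in\RR$.
\item A finite system of polynomial equations and inequations over $\Omega$, not involving the involution, has a solution in $\Omega$ if it has one in some skew field over $k$ that contains $\Omega$.
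\item Every matrix over $\Omega$ is unitarily equivalent to a diagonal matrix, and every square matrix is unitarily similar to a triangular one.
\item Any two closed extensions of a signed field $D$ satisfy the same first-order sentences in the language of rings with involution, with parameters from $D$.
\end{enumerate}
\end{mainthm}

Part~(3) says that the counts used by the bisection method form a complete invariant, although the diagonal entries themselves are no longer unique. Part~(4) has no commutative analogue: a closed field is formally real and, as a skew field, also existentially closed.

For the third outcome, $k=\RR$, and $\cF$ is the real free field on self-adjoint generators $x_1,\dots,x_r$, with $r\ge2$. A vertex of a doubly-signed quiver is of \emph{signature type} if it carries $\RR$, $\CC$ or $\HH$ with the standard involution.

\begin{mainthm}[Wild quivers]\label{thm:C}\leavevmode
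\begin{enumerate}
\item The element $x_1^2+x_2^2$ has no $*$-square root in $\cF$ (Proposition~\ref{prop:noroot}).
\item There is a formally real extension $\cE$ of $\cF$ in which every sum of Hermitian squares has a $*$-square root, with the following property. If real symmetric matrices $W_1,\dots,W_r$ generate $M_d(\RR)$, $d\ge2$, and $\sum_iW_ix_i$ is invertible over $\cF$, then $\sum_iW_ix_i$ has no eigenvector over $\cE$ (Theorem~\ref{thm:abel}).
\item Let $Q$ be a doubly-signed quiver whose vertices are of signature type, and let $\Omega$ be closed. The path $*$-algebra $\RR Q$ has a $*$-embedding in a matrix ring over $\Omega$ such that two Hermitian matrices of degree one, with the same positions and positive signs, are unitarily similar over $\Omega$ if and only if they are unitarily similar over $\RR Q$ (Theorem~\ref{thm:faithful}).
\end{enumerate}
\end{mainthm}

\subsection{An Example}

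Consider $H=\bigl(\begin{smallmatrix}x_1&x_2\\x_2&-x_1\end{smallmatrix}\bigr)$. The column $(1,t)^T$ is an eigenvector exactly when
\[ tx_2t+tx_1+x_1t=x_2 . \]
If the variables commuted, a square root of $x_1^2+x_2^2$ would solve this equation and give the Jacobi rotation. Here that root is missing from $\cF$. It exists in $\cE$, but the equation still has no solution there. So an analogue of the Abel--Ruffini theorem holds already in size two. Over $\Omega$ the equation is solved, and $H$ is unitarily similar to a scalar matrix $\lambda I$. For the embedding of Theorem~\ref{thm:C}(3), the single element $\lambda$ determines the two coefficient matrices of $H$ up to simultaneous orthogonal similarity.

\subsection{Related Work and the State of the Art}

To our knowledge, no $*$-field of infinite dimension over its centre was previously known to satisfy the spectral theorem.

\paragraph{Orderings and diagonalisation.} The commutative fields over which symmetric matrices are orthogonally diagonalisable are determined in~\cite{MSV}. Baer's orderings of $*$-fields, and square roots in them, were studied by Holland~\cite{Hol77,Hol80}; they are the signatures with values $\pm1$ on the non-zero self-adjoint elements. For central simple algebras, formal reality and signatures are treated in~\cite{Cim,AU}. Kadison~\cite{Kad} diagonalised Hermitian matrices over von Neumann algebras, where zero divisors are available.

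\paragraph{Free constructions.} Coproducts of skew fields, and the adjunction of conjugating matrices, are due to Cohn~\cite{Cohn95}, who used them to find eigenvectors in extension fields~\cite{Cohn73}. The exact sequences of Lemma~\ref{lem:exact} belong to the theory of Dicks, Bergman and Schofield~\cite{Dicks,BD,Schofield}; we include their short proofs. Cappell and Ranicki~\cite{Cappell,Ranicki} obtained exact sequences for the Witt groups of free products and localisations. Those sequences concern Witt classes, whereas formal reality requires control of the Witt index. The passage from amalgamation to closed structures follows Fra\"iss\'e and J\'onsson~\cite{Hodges}.

\paragraph{The free field.} Its formal reality is known, and Vol\v ci\v c~\cite{Vol} solved Hilbert's seventeenth problem in it. We use the irreducibility theorem of Helton, Klep and Vol\v ci\v c~\cite{HKV}, and expansions about matrix points as in~\cite{KV}. Traces of words~\cite{Procesi} and ranks of pencils~\cite{DKMV} are known to separate similarity classes of tuples. The last step of Theorem~\ref{thm:faithful} is an argument of the first kind.

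\subsection{Contributions and Outline}

Section~\ref{sec:background} collects background. Section~\ref{sec:gluing} proves the formula for the Witt index (Theorem~\ref{thm:index}), from which it follows that signed fields can be amalgamated. Section~\ref{sec:closed} proves Theorems~\ref{thm:A} and~\ref{thm:B}, and Section~\ref{sec:wild} proves Theorem~\ref{thm:C}. Section~\ref{sec:limits} lists limitations.

\section{Forms, Signatures and Universal Fields}\label{sec:background}

\subsection{Notation and Conventions}

Throughout, $k$ is $\QQ$ or $\RR$, rings are $k$-algebras, and homomorphisms and involutions are $k$-linear. Theorem~\ref{thm:A} concerns the case $k=\QQ$. We write $X^*$ for the conjugate transpose. Columns form right vector spaces, and an eigenvector satisfies $Hv=v\lambda$.

Let $D\subseteq U$ be skew fields. For matrices $y,x$ over $U$ of compatible sizes, $y\otimes_Dx$ is the matrix with entries $\sum_jy_{ij}\otimes x_{jl}\in U\otimes_DU$. If the rows of $x$ are left linearly independent over $D$, then $y\otimes_Dx=0$ implies $y=0$.

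Every matrix $t$ over $U$ has a \emph{$D$-factorisation} $t=Pe$. Here the rows of $e$ are a basis of the left $D$-span of the rows of $t$, and $P$ is a matrix over $D$ with linearly independent columns. If $D\subseteq U$ are $*$-fields and $g$ has entries in $D$, it follows that
\begin{equation}\label{eq:descent}
t^*g\otimes_Dt=0\quad\Longrightarrow\quad P^*gP=0 .
\end{equation}

\subsection{Forms and Signatures}

A \emph{form} over a $*$-field $D$ is an invertible Hermitian matrix. Every Hermitian matrix is congruent to a diagonal one, and the forms modulo hyperbolic forms make up the Witt group $W(D)$~\cite[Chapter~7]{Scharlau}. Let $\|h\|_D$ be the least size of a form in the class of $h$. If $h$ has size $n$ and its maximal totally isotropic subspaces have dimension $r$, the \emph{Witt index}, then $\|h\|_D=n-2r$. The function $\|\cdot\|_D$ is subadditive, and $D$ is formally real exactly when $\|I_n\|_D=n$ for all $n$.

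In these terms, a signature is a homomorphism $\sigma:W(D)\to\RR$ with $\sigma(1)=1$ and $|\sigma(h)|\le\|h\|_D$. For a Hermitian matrix congruent to $h\oplus0$ we use the value $\sigma(h)$. Extensions and embeddings of signed fields are required to preserve the signature.

\begin{lemma}\label{lem:HB}
Let $G\subseteq W(D)$ be a subgroup containing $1$. Every homomorphism $\sigma_0:G\to\RR$ with $\sigma_0(1)=1$ and $|\sigma_0|\le\|\cdot\|_D$ extends to a signature. In particular, $D$ has a signature if and only if it is formally real.
\end{lemma}
\begin{proof}
The function $p(h)=\lim_n\|nh\|_D/n$ defines a seminorm on $W(D)\otimes\QQ$, and $|\sigma_0|\le p\le\|\cdot\|_D$. Apply the Hahn--Banach theorem, whose proof is valid for real-valued linear maps on rational vector spaces. If $D$ is formally real, take $G$ to be generated by $1$. Conversely, a signature gives $n=\sigma(I_n)\le\|I_n\|_D$.
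\end{proof}

If $v\in D^n$ is non-zero and $D$ is signed, then $I_n$ is congruent to $v^*v\oplus h$ with $h$ of size $n-1$. Hence
\begin{equation}\label{eq:sos}
\sigma(v^*v)=1 .
\end{equation}
So every signature restricts to the usual one, $\sgn$, on $k$.

\subsection{Universal Fields of Fractions}

A square matrix over a ring is \emph{full} if it does not factor through a smaller size. A matrix that becomes invertible under a homomorphism to a skew field is full. We use the following results of Cohn.
\begin{itemize}
\item The coproduct $D_1*_FD_2$ of two skew fields over a common skew subfield is a fir (free ideal ring)~\cite[Section~5.3]{Cohn95}. So is the tensor ring of a bimodule over a skew field~\cite[Sections~2.4 and~2.6]{Cohn06}.
\item Universally inverting all full matrices over a fir $R$ gives a skew field $U\supseteq R$, its \emph{universal field of fractions}~\cite[Section~7.5]{Cohn06}. For a free algebra this is the \emph{free field}.
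\item (Cramer's rule~\cite[Section~7.1]{Cohn06}.) Let $R'$ be obtained from a ring $R$ by universally inverting a matrix. For every square matrix $T$ over $R'$, some $T\oplus I$ is a product $PT_0P'$, where $P,P'$ are invertible over $R'$ and $T_0$ comes from $R$.
\end{itemize}
An involution of a fir $R$ preserves full matrices, so it extends to $U$. A derivation from $R$ to a $U$-bimodule $\mathcal N$ also extends to $U$. Indeed, it defines a homomorphism from $R$ to the ring $U\oplus\mathcal N$ with $\mathcal N^2=0$, and this homomorphism inverts the full matrices.

\section{The Witt Index over Free Constructions}\label{sec:gluing}

This section adjoins elements freely to a $*$-field and determines which forms become isotropic. The method is to lift an equation $x^*hx=0$ from $U$ to a tensor product $U\otimes_DU$, where it becomes a statement of linear algebra over $D$.

\subsection{Two Constructions}

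We first ignore involutions. In both of the following cases, $R$ is a fir and $U$ is its universal field of fractions.
\begin{enumerate}
\item[(I)] Let $F$ be a common skew subfield of $D_1$ and $D_2$, and let $R=D_1*_FD_2$. Put
\[ \cB=U\otimes_FU,\qquad \cC=(U\otimes_{D_1}U)\oplus(U\otimes_{D_2}U),\qquad \partial(y\otimes x)=(y\otimes x,\,-y\otimes x). \]
\item[(II)] Let $F$ and $D$ be skew fields, and let $\varphi_1,\varphi_2:F\to M_n(D)$ be homomorphisms. Let $R$ be generated by $D$ and the entries of an $n\times n$ matrix $Z$, subject to $Z\varphi_1(f)=\varphi_2(f)Z$ for $f\in F$. Let $F$ act on rows by $\varphi_2$ and on columns by $\varphi_1$. Then $R$ is the tensor ring of the $D$-bimodule $D^{1\times n}\otimes_FD^{n\times1}$, with $z_{ij}=e_i^T\otimes e_j$. Put
\[ \cB=U^{1\times n}\otimes_FU^{n\times1},\qquad \cC=U\otimes_DU,\qquad \partial(y\otimes x)=yZ\otimes x-y\otimes Zx. \]
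\end{enumerate}
Let $\mu:\cC\to U$ be given by multiplication on each summand.

\begin{lemma}\label{lem:exact}
In both cases, the sequence of $U$-bimodules
\[ 0\longrightarrow\cB\xrightarrow{\ \partial\ }\cC\xrightarrow{\ \mu\ }U\longrightarrow0 \]
is exact. In case (II), $Z$ is invertible over $U$.
\end{lemma}
\begin{proof}
Clearly $\mu\partial=0$. The cokernel of $\partial$ is generated by the class $e$ of $1\otimes1$; in case (I) the two such classes agree. The element $e$ commutes with $D_1$ and $D_2$, respectively with $D$ and the $z_{ij}$. The elements that commute with $e$ form a skew subfield, so they make up all of $U$. Hence the cokernel is $Ue$, and $\mu$ maps it bijectively to $U$.

We construct a left inverse $\rho$ of $\partial$. In case (I), let $\delta:U\to\cB$ be the derivation that vanishes on $D_1$ and equals $d\mapsto1\otimes d-d\otimes1$ on $D_2$. Put
\[ \rho(y\otimes x,\,y'\otimes x')=y\,\delta(x)+y'\delta(x')-y'\otimes x' . \]
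The first term is balanced over $D_1$, and the sum of the other two is balanced over $D_2$. In case (II), let $\delta:U\to\cB$ vanish on $D$, with $\delta(z_{ij})=e_i^T\otimes e_j$, and put $\rho(y\otimes x)=-y\,\delta(x)$. In both cases $\rho\partial$ is the identity.

If $Z$ were singular, there would be $y,x\ne0$ with $yZ=0$ and $Zx=0$. Then $y\otimes x$ would be a non-zero element of $\ker\partial$.
\end{proof}

Now let all the given skew fields be $*$-fields. In case (I), the inclusions are to preserve the involution, which then extends to $R$ and to $U$. In case (II), we are also given forms $A_1,A_2$ of size $n$ over $D$ with
\begin{equation}\label{eq:compatible}
A_i\,\varphi_i(f^*)=\varphi_i(f)^*A_i\qquad(f\in F).
\end{equation}
For a form $q=(q_{ab})$ over $F$, the block matrix $\tau_i(q)=\bigl(A_i\varphi_i(q_{ab})\bigr)$ is a form over $D$. This defines homomorphisms $\tau_i:W(F)\to W(D)$.

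\begin{lemma}\label{lem:involution}
In case (II), the involution of $D$ extends to $U$ in such a way that $Z^*A_2Z=A_1$.
\end{lemma}
\begin{proof}
Let $R'$ be obtained from $R$ by universally inverting $Z$. By \eqref{eq:compatible}, the matrix $Z'=A_1Z^{-1}A_2^{-1}$ satisfies $\varphi_1(f)^*Z'=Z'\varphi_2(f)^*$. So $Z^*=Z'$ defines an anti-endomorphism of $R'$ that extends the involution of $D$. It is an involution, because $Z'^*=A_2^{-1}Z'^{-1}A_1=Z$.

Let $\alpha:R'\to U^{\mathrm{op}}$ be this involution followed by the natural map, and let $T$ be full over $R$. Then $\alpha(T^*)=T^T$ is invertible over $U^{\mathrm{op}}$. By Cramer's rule, $T^*\oplus I=PT_0P'$ with $T_0$ over $R$. Since $\alpha(T_0)$ is invertible, $T_0$ is full, and so $T^*$ is invertible over $U$. This says that $\alpha$ inverts $T$. Hence $\alpha$ extends to an anti-endomorphism of $U$. Its square fixes $R$, and is therefore the identity.
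\end{proof}

\subsection{The Index Formula}

\begin{theorem}[Index formula]\label{thm:index}
In case (I), forms $h_1$ over $D_1$ and $h_2$ over $D_2$ satisfy
\[ \|h_1+h_2\|_U=\min_{q\in W(F)}\bigl(\|h_1-q\|_{D_1}+\|h_2+q\|_{D_2}\bigr). \]
In case (II), every form $h$ over $D$ satisfies
\[ \|h\|_U=\min_{q\in W(F)}\|h-\tau_1(q)+\tau_2(q)\|_D . \]
\end{theorem}
\begin{proof}
In case (II), $Z\oplus\dots\oplus Z$ is a congruence between $\tau_1(q)$ and $\tau_2(q)$. So in both cases the left side is at most the right side.

We prove the converse for the two cases together. In case (I), put $n=1$ and $Z=A_1=A_2=1$, let the $\varphi_i$ be the inclusions, put $h=h_1\oplus h_2$, and let an index $v$ run over $\{1,2\}$. In case (II), $v$ takes a single value, with $D_v=D$ and $h_v=h$. Let $h$ have size $N$ and Witt index $r$ over $U$. If $r=0$, take $q=0$. Otherwise choose an $N\times r$ matrix $x$ of rank $r$ with $x^*hx=0$, and let $x_v$ be its block of rows belonging to $h_v$.

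\emph{Step 1: an involution on $\cB$.} In case (II), substitute $yA_1Z^{-1}=yZ^*A_2$ for the row $y$ in the definition of $\cB$. Then $F$ acts on columns by $f\cdot w=\varphi_1(f)w$ and on rows by $y\cdot f=y\varphi_1(f^*)^*$, and
\[ \partial(y\otimes w)=yA_1\otimes w-yZ^*A_2\otimes Zw . \]
The same formula describes case (I), with the two terms in the two summands of $\cC$. The rule $(y\otimes w)^*=w^*\otimes y^*$ defines involutions of $\cB$ and $\cC$, and $\partial$ commutes with them.

\emph{Step 2: a form over $F$.} The matrix $\eta=(x_v^*h_v\otimes_{D_v}x_v)_v\in M_r(\cC)$ is Hermitian, and $\mu(\eta)=x^*hx=0$. By Lemma~\ref{lem:exact}, $\eta=\partial\xi$ for a unique
\[ \xi\in M_r(\cB)=U^{r\times n}\otimes_FU^{n\times r}, \]
and by uniqueness $\xi$ is Hermitian. Write
\[ \xi=\sum_{a,b=1}^mw_a^*\otimes q_{ab}\cdot w_b, \]
with $q_{ab}\in F$ and with $w_1,\dots,w_m\in U^{n\times r}$ linearly independent over $F$. Then $q=(q_{ab})$ is Hermitian. After diagonalising $q$ and discarding its zero entries, we may assume that $q$ is a form, possibly of size $m=0$.

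\emph{Step 3: isotropic subspaces over the $D_v$.} Stack the $w_a$ into a matrix $w$, and the $Zw_a$ into a matrix $w'$. Then
\[ \partial\xi=w^*\tau_1(q)\otimes w-w'^*\tau_2(q)\otimes w' . \]
In case (I), put $g_1=h_1\oplus-q$ and $g_2=h_2\oplus q$, and let $t_v$ be the stack of $x_v$ and $w$. In case (II), put $g_v=h\oplus-\tau_1(q)\oplus\tau_2(q)$, and let $t_v$ be the stack of $x$, $w$ and $w'$. The equation $\eta=\partial\xi$ says that $t_v^*g_v\otimes_{D_v}t_v=0$ for each $v$.

Let $L_v\subseteq U^{1\times r}$ be the left $D_v$-span of the rows of $t_v$, and let $\ell_v$ be its dimension. By \eqref{eq:descent}, $g_v$ has a totally isotropic subspace of dimension $\ell_v$ over $D_v$. Hence
\begin{equation}\label{eq:bound}
\sum_v\|g_v\|_{D_v}\le N+2mn-2\sum_v\ell_v .
\end{equation}

\emph{Step 4: counting dimensions.} Consider the exact sequence of left $U$-spaces
\[ 0\to\cB^{1\times r}\to\cC^{1\times r}\to U^{1\times r}\to0 . \]
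The subspace $\cC'=\bigoplus_vU\otimes_{D_v}L_v$ of the middle term has dimension $\sum_v\ell_v$. It maps onto $U^{1\times r}$, because $x$ has rank $r$. It also contains the image under $\partial$ of $\bigoplus_aU^{1\times n}\otimes w_a$, which has dimension $mn$. Therefore $\sum_v\ell_v\ge mn+r$. By \eqref{eq:bound}, $\sum_v\|g_v\|_{D_v}\le N-2r=\|h\|_U$.
\end{proof}

\begin{corollary}[Amalgamation]\label{cor:amalgam}
In case (I), signatures of $D_1$ and $D_2$ that agree on $W(F)$ have a common extension to $U$. In case (II), a signature $\sigma$ of $D$ with $\sigma\tau_1=\sigma\tau_2$ extends to $U$.
\end{corollary}
\begin{proof}
In case (I), $\sigma_1(h_1)+\sigma_2(h_2)=\sigma_1(h_1-q)+\sigma_2(h_2+q)$ for every $q$. By Theorem~\ref{thm:index}, this number is at most $\|h_1+h_2\|_U$ in absolute value. So it defines a homomorphism on the image of $W(D_1)\oplus W(D_2)$ in $W(U)$, to which Lemma~\ref{lem:HB} applies. Case (II) follows in the same way.
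\end{proof}

\begin{remark}\label{rem:free}
This recovers the formal reality of a real free field on finitely many generators $t_i$ with $t_i^*=\pm t_i$. Each $\RR(t_i)$ is formally real, as one sees by evaluating on the real or the imaginary axis. The free field is obtained from these fields by iterating construction (I) over $\RR$~\cite{Cohn95}.
\end{remark}

\subsection{Extensions without an Involution}

\begin{proposition}\label{prop:double}
Let $D$ be a $*$-field and $L\supseteq D$ a skew field. There is a $*$-field $U$ that extends $D$ and contains $L$, over which every anisotropic form over $D$ remains anisotropic. Every signature of $D$ extends to $U$.
\end{proposition}
\begin{proof}
Let $L^*$ be a copy of $L^{\mathrm{op}}$, containing $D$ through $d\mapsto(d^*)^{\mathrm{op}}$. Apply construction (I) to $L*_DL^*$. Exchanging the two factors is an involution that extends that of $D$, and it extends to $U$. Write $\partial=(\partial_1,-\partial_2)$, so that $(\partial_1\xi)^*=\partial_2(\xi^*)$.

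Suppose that $h$ is anisotropic over $D$ and that $x^*hx=0$ for a non-zero column $x$ over $U$. Put $\eta=x^*h\otimes_Dx$. By Lemma~\ref{lem:exact} there is $\xi\in U\otimes_DU$ with $\partial_1\xi=\partial_1\eta$ and $\partial_2\xi=0$. Taking adjoints gives $\partial_2\xi^*=\partial_2\eta$ and $\partial_1\xi^*=0$. Since $\partial$ is injective, $\eta=\xi+\xi^*$.

Choose a column $w$ of least length $m$ such that $\xi=w^*q\otimes_Dw$ and $x=Gw$ for some matrices $q,G$ over $D$. Its entries are linearly independent over $D$, so $G^*hG=q+q^*$. Let $w=Pe$ be an $L$-factorisation and $w=P'e'$ an $L^*$-factorisation, where $P$ and $P'$ have ranks $\ell$ and $\ell'$. The count of Step~4 above, with $n=r=1$, gives $\ell+\ell'\ge m+1$. On the other hand,
\[ 0=\partial_2\xi=e^*P^*qP'\otimes_{L^*}e' , \]
and the entries of $e^*$ are right linearly independent over $L^*$. Hence $P^*qP'=0$, and so $q$ is singular.

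Let $qv=0$ with $0\ne v\in D^m$. Then $(Gv)^*h(Gv)=0$, so $Gv=0$, and hence $q^*v=0$. Choose $T\in\mathrm{GL}_m(D)$ with last column $v$. The last row and column of $T^*qT$ vanish, and so does the last column of $GT$. Thus $T^{-1}w$ without its last entry is a shorter choice of $w$, a contradiction.

It follows that $\|\cdot\|_U=\|\cdot\|_D$ on $W(D)$, and Lemma~\ref{lem:HB} gives the last statement.
\end{proof}

\section{Closed Fields and the Spectral Theorem}\label{sec:closed}

This section iterates the constructions of Section~\ref{sec:gluing}. Finite generation always means generation as a skew field over $k$.

\begin{definition}\label{def:closed}
A signed field $\Omega$ is \emph{closed} if, for every finitely generated $*$-subfield $K\subseteq\Omega$, every finitely generated signed extension of $K$ embeds in $\Omega$ over $K$.
\end{definition}

\begin{proposition}\label{prop:existence}
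Every signed field $D$ has a closed extension.
\end{proposition}
\begin{proof}
Consider the pairs $K\subseteq L$ of finitely generated signed fields with $K\subseteq D$, up to isomorphism over $K$. They form a set, which we well-order. Amalgamate each $L$ in turn with the field constructed so far, over $K$, by Corollary~\ref{cor:amalgam}, and take unions at limit stages. This gives a signed field $D^+$ in which every such $L$ embeds over $K$. The union of $D\subseteq D^+\subseteq D^{++}\subseteq\cdots$ is closed.
\end{proof}

The decompositions all follow from a unitary version of the Skolem--Noether theorem.

\begin{lemma}\label{lem:SN}
Let $\Omega$ be closed and $F$ a finitely generated $*$-field. Let $\varphi_1,\varphi_2:F\to M_n(\Omega)$ and forms $A_1,A_2$ over $\Omega$ satisfy \eqref{eq:compatible} and $\sigma\tau_1=\sigma\tau_2$. Then there is $Z\in\mathrm{GL}_n(\Omega)$ with $Z^*A_2Z=A_1$ and $Z\varphi_1(f)=\varphi_2(f)Z$ for all $f\in F$.
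\end{lemma}
\begin{proof}
The entries of the $A_i$ and of the $\varphi_i(f)$ lie in a finitely generated $*$-subfield $K$. Construction (II) over $K$ gives a finitely generated extension containing such a $Z$. It is a signed extension by Corollary~\ref{cor:amalgam}, so it embeds in $\Omega$ over $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Existence is Proposition~\ref{prop:existence}.

(1) It suffices to consider forms $A_1,A_2$ of the same size and signature. Apply Lemma~\ref{lem:SN} with $F=k$. Its hypothesis holds because $W(k)$ modulo torsion is generated by $1$. The second statement now follows from \eqref{eq:sos}. In particular, the Gram--Schmidt process gives every subspace of $\Omega^n$ an orthonormal basis.

(2) Let $H$ be Hermitian. The subspaces $\ker p(H)$, for the monic irreducible $p\in k[t]$, are invariant under $H$, and they are mutually orthogonal by B\'ezout's identity. The orthogonal complement of their sum is invariant, and every non-zero polynomial in $H$ is invertible on it. Choose orthonormal bases of these subspaces. This reduces us to the case in which $t\mapsto H$ defines a homomorphism $\varphi_1:F\to M_n(\Omega)$, where $F$ is $k[t]/(p)$ or $k(t)$ with the trivial involution.

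Take $A_1=I$. Then $\sigma_H=\frac1n\sigma\tau_1$ is a signature of $F$. Since $\Omega$ is closed, there is an embedding $\iota:(F,\sigma_H)\to\Omega$. Put $\varphi_2(f)=\iota(f)I$ and $A_2=I$. Then $\sigma\tau_2=n\sigma_H=\sigma\tau_1$, and Lemma~\ref{lem:SN} gives a unitary $Z$ with $ZHZ^*=\iota(t)I$.

(3) For $k=\RR$ the polynomials $p$ that occur in (2) are linear, since $\CC$ with the trivial involution has no signature. This gives the stated form. Ranks and signatures are invariant under unitary similarity. Conversely, the ranks of the $H-sI$ determine the $s_i$ with their multiplicities. We may therefore remove this part and assume that both $H$ and $H'$ define homomorphisms from $\RR(t)$. Their signatures $\sigma_H$ and $\sigma_{H'}$ agree on $1$ and on all $t-s$.

The sign of a non-zero $f\in\RR(t)$ is, away from finitely many points, an integer combination of $1$ and of the signs of the $t-s$. A form over $\RR(t)$ whose signature vanishes at almost all real points has signature zero at every ordering. By Pfister's local--global principle it is torsion~\cite[Chapter~VIII]{Lam}. So $1$ and the $t-s$ generate $W(\RR(t))$ modulo torsion. Hence $\sigma_H=\sigma_{H'}$, and Lemma~\ref{lem:SN} applies.

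(4) By Proposition~\ref{prop:double}, the system has a solution in a signed extension of $\Omega$. Let $K$ be the $*$-field generated by the coefficients. The solution generates a finitely generated signed extension of $K$, which embeds in $\Omega$ over $K$.

(5) Given $W$, choose a unitary $V$ such that $V^*W^*WV$ is diagonal. The columns of $WV$ are orthogonal, and we list the non-zero ones first. Normalising them and completing to an orthonormal basis gives a unitary $V'$ with $V'^*WV$ diagonal.

For a square matrix $T$, it suffices by induction to find an eigenvector, which can then be normalised and completed to a unitary matrix. There is a non-zero invariant subspace on which $T$ generates a commutative field $F$: take a non-zero $\ker p(T)$, or the whole space if there is none. Adjoin a copy of $F$ to $\Omega$ by construction (I) over $k$. Construction (II) then makes this restriction of $T$ similar to a scalar matrix, as in~\cite{Cohn73}. So $Tv=v\lambda$ has a solution with $v\ne0$ in a skew field containing $\Omega$, and hence in $\Omega$ by (4).

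(6) Consider the isomorphisms between finitely generated signed subfields of two closed fields. By Definition~\ref{def:closed}, each of them extends to one whose domain, or whose range, contains any given element. By induction on formulas, they preserve all first-order formulas. Apply this to the identity of the $*$-subfield generated by the parameters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Conditions (1) and (2) are equivalent by Lemma~\ref{lem:HB}, and (2) implies (3) by Theorem~\ref{thm:B}. If $v^*v=0$ for a non-zero column $v$, then $vv^*$ is a non-zero Hermitian matrix with square zero. It is not diagonalisable over any extension, so (3) implies (1).
\end{proof}

\begin{remark}\label{rem:real-values}
Convex combinations of signatures are signatures. So $k(t)$ has signatures with any prescribed value $\sigma(t)\in[-1,1]$, and a closed field contains self-adjoint elements of all these signatures. An element of signature $0$ is congruent to its negative. Hence a closed field has no Baer ordering, and the real values in Theorem~\ref{thm:A}(2) cannot be dispensed with.
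\end{remark}

\section{Wild Quivers}\label{sec:wild}

In this section $k=\RR$. We first show what the seven operations cannot do over the free field, and then what the diagonal form over a closed field determines.

\subsection{Square Roots Do Not Suffice}

We use evaluation at generic matrices~\cite{Amitsur,KVV}. Finitely many elements of a real or complex free field can be evaluated at a tuple $X$ of generic $N\times N$ matrices, for infinitely many $N$, so that finitely many given identities among them are preserved. The entries of $X$ are commuting indeterminates, and $z^*(X)=z(X^T)^T$, where $X^T=(X_1^T,\dots,X_r^T)$.

\begin{proposition}\label{prop:noroot}
The element $x_1^2+x_2^2$ has no $*$-square root in $\cF$, or in the complex free field with the $\CC$-linear involution fixing the $x_i$. The same holds for $1+t^*t$ with $t=x_2x_1^{-1}$.
\end{proposition}
\begin{proof}
If $x_1^2+x_2^2=z^*z$, then $\det(X_1^2+X_2^2)=d(X^T)\,d(X)$ with $d=\det z(X)\in\CC(X)$. The order of vanishing at a complex point is a valuation of $\CC(X)$. It is invariant under $X\mapsto X^T$ if the point is a tuple of symmetric matrices, so the right side has even order at such a point. But the left side has order $1$ at $X_1=I$, $X_2=\diag(\sqrt{-1},0,\dots,0)$. Finally, $x_1(1+t^*t)x_1=x_1^2+x_2^2$.
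\end{proof}

\begin{theorem}\label{thm:abel}
For every signature of $\cF$ there is a signed extension $\cE$ with the following properties.
\begin{enumerate}
\item Every self-adjoint element of $\cE$ of signature $1$ has a $*$-square root.
\item Let real symmetric matrices $W_1,\dots,W_r$ generate $M_d(\RR)$, $d\ge2$, and let $H=\sum_iW_ix_i$ be invertible over $\cF$. Then $H$ has no invariant subspace in $\cE^d$ other than $0$ and $\cE^d$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\sigma(s)=1$, construction (II) with $F=\RR$, $n=1$, $A_1=s$ and $A_2=1$ adjoins a $*$-square root of $s$. The signature extends, by Corollary~\ref{cor:amalgam}. Iterating this as in Proposition~\ref{prop:existence} gives a field $\cE$ with property (1). We prove (2) by induction along the construction; limit stages are immediate.

\emph{Step 1: the free field.} Since the $W_i$ generate the full matrix algebra, $\det(I-\sum_iW_i\otimes X_i)$ is irreducible over $\CC$ for all large $N$~\cite[Theorem~3.4]{HKV}. Suppose that $H$ is similar over $\cF$ to a proper block triangular matrix. Evaluate this similarity, and $H^{-1}$, for a large $N$. As $\det H(X)\ne0$, the characteristic polynomial of $H(X)$ is the homogenisation of the irreducible polynomial above. By Gauss's lemma it is irreducible over $\CC(X)$, which contradicts the block triangular form.

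For $0\ne p\in\RR[t]$, the matrix $p(H)$ is non-zero, by its term of highest degree, and its kernel is invariant. So $p(H)$ is invertible.

\emph{Step 2: adjoining one root.} Let $U$ arise from $D$ as above. We show that every invariant subspace of $U^d$ is defined over $D$. Let the columns of $x$ be a basis of such a subspace, and let the rows of $y$ be a basis of its annihilator. Then $yx=0$, $Hx=x\Lambda$ and $yH=\Lambda'y$ for some $\Lambda,\Lambda'$.

The matrix $\eta=y\otimes_Dx$ satisfies $\mu(\eta)=0$ and $\eta\Lambda=\Lambda'\eta$. By Lemma~\ref{lem:exact}, $\eta=\partial\xi$ for a matrix $\xi$ over $U\otimes_\RR U$ with $\xi\Lambda=\Lambda'\xi$. Write $\xi=\sum_iy_i\otimes w_i$, with columns $y_i$ that are linearly independent over $\RR$ and rows $w_i$. Then the real span of the $w_i$ is stable under right multiplication by $\Lambda$. So it is annihilated by $p(\Lambda)$ for some $p\ne0$. But $p(\Lambda)$ is invertible, because $p(H)x=xp(\Lambda)$. Hence $\xi=0$ and $\eta=0$.

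Let $x=Pe$ be a $D$-factorisation. Then $yP\otimes_De=0$, so $yP=0$. Therefore $P$ and $x$ have the same column space over $U$.
\end{proof}

With \eqref{eq:sos} and Remark~\ref{rem:free}, this proves Theorem~\ref{thm:C}(2). Householder tridiagonalisation never breaks down over $\cE$. Its roots exist, and the denominator $s$ of a reflector with vector $w\ne0$ satisfies $s+s^*=w^*w\ne0$~\cite[Proposition~3.8]{Gutin}. On the other hand, a program written against the seven operations stays inside $\cE$ when its roots are chosen there. So no such program, if it is to be correct for every choice of roots, computes a Jacobi rotation for the matrix of Section~1.2.

\subsection{A Faithful Diagonal Form}

By~\cite[Proposition~5.14]{Gutin}, the path $*$-algebra of a doubly-signed quiver $Q$ is the tensor algebra $\RR Q=T_S(M)$. Here $S=\prod_{c\in\mathcal O}K_c$ has one factor, with unit $1_c$, for each orbit $c$ of vertices, and $M$ is a finite-dimensional $S$-bimodule with a compatible involution. We assume that each $K_c$ is $\RR$, $\CC$ or $\HH$ with its standard involution.

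A matrix over $\RR Q$ is indexed by \emph{positions} $p$, each belonging to an orbit $c(p)$, and its $(p,p')$ entry lies in $1_{c(p)}\RR Q\,1_{c(p')}$. Its adjoint is its conjugate transpose, and it has \emph{degree one} if its entries lie in $M$. A $*$-homomorphism $\pi:\RR Q\to M_{\mathcal O}(\Omega)$ with $\pi(1_c)=E_{cc}$ maps each corner $1_c\RR Q\,1_d$ into $\Omega$. So it turns a matrix $H$ with $n$ positions into an ordinary $n\times n$ matrix $\pi(H)$.

\begin{theorem}\label{thm:faithful}
Under this assumption on $Q$, every closed field $\Omega$ over $\RR$ admits an injective $*$-homomorphism $\pi:\RR Q\to M_{\mathcal O}(\Omega)$ with $\pi(1_c)=E_{cc}$ and the following property. If $H,H'$ are Hermitian matrices of degree one with the same positions, and $\pi(H)$ is unitarily similar to $\pi(H')$, then $H=uH'u^*$ for a unitary matrix $u$ with entries in $S$.
\end{theorem}
\begin{proof}
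A \emph{representation} will mean a $*$-representation on a finite-dimensional real inner product space. Regard each $K_c$ as a subalgebra of $\HH$, and let $G_c$ be its intersection with the quaternion group of order $8$. The group $G=\prod_cG_c$ spans $S$.

Averaging gives an inner product on $M$ that is invariant under the involution and under multiplication by $G$ on both sides. Then multiplication by $s^*$, on either side, is adjoint to multiplication by $s\in S$. Choose an orthonormal basis $m_1,\dots,m_r$ of $M$ with $m_i^*=\epsilon_im_i$, $\epsilon_i=\pm1$.

\emph{Step 1: a generic representation.} Let $R=\HH*_\RR\RR\langle y_1,\dots,y_r\rangle$, with $y_i^*=\epsilon_iy_i$. It is a tensor ring over $\HH$; let $U$ be its universal field of fractions. Let $\ell:M\to R$ be the linear map with $\ell(m_i)=y_i$. Define $\pi$ on $S$ as the diagonal embedding, and on $m\in1_cM1_d$ by
\[ \pi(m)=\frac1{|G_c||G_d|}\sum_{g\in G_c,\ g'\in G_d}g^{-1}\ell(gmg')\,g'^{-1}\;E_{cd}. \]
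This is a bimodule map that commutes with the involutions, so it defines a $*$-homomorphism $\pi:\RR Q\to M_{\mathcal O}(R)$.

A \emph{point} of size $N$ is a $*$-homomorphism $X:R\to M_N(\RR)$. Every representation $\rho$ of $\RR Q$ has the form $X\pi$ after adding a summand on which $M$ acts as zero. Indeed, we can enlarge each space $\rho(1_c)V$ until it is isometric, as a $K_c$-module, to one fixed space $\HH^{N/4}$. For $m\in1_cM1_d$ we then let $X(\ell(m))$ be the $(c,d)$ block of $\rho(m)$.

It follows that $\pi$ is injective. Let $f\ne0$ have highest degree $j$, and let $V$ be the quotient of $\RR Q$ by its part of degree greater than $j$. Give $V$ an inner product that is invariant under left multiplication by $G$ and makes different degrees orthogonal. With $L$ denoting left multiplication, $\rho(s)=L_s$ and $\rho(m)=L_m+L_{m^*}^T$ define a representation. The vectors $\rho(f)1$ and $f$ have the same part of degree $j$, so $\rho(f)\ne0$.

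\emph{Step 2: the signature of a point.} For a point $X$ of size $N$, we construct a signature $\sigma_X$ of $U$ such that
\begin{equation}\label{eq:point}
\sigma_X(A)=\tfrac1N\sgn X(A)
\end{equation}
for every Hermitian matrix $A$ over $R$ with $X(A)$ invertible.

Let $Y_1,\dots,Y_r$ be $N\times N$ matrices whose entries freely generate an algebra $R'$, with the involution for which $Y_i^*=\epsilon_iY_i$. Its free field $U'$ is formally real by Remark~\ref{rem:free}. So is the field $U'((\varepsilon))$ of Laurent series in a central self-adjoint variable, by inspection of lowest terms. Choose a signature $\sigma'$ of $U'((\varepsilon))$. Define a $*$-homomorphism $\psi:R\to M_N(R'[\varepsilon])$ by $\psi=X$ on $\HH$ and $\psi(y_i)=X(y_i)+\varepsilon Y_i$.

Let $T$ be full over $R$. By the Skolem--Noether theorem there is $g\in\mathrm{GL}_N(\HH)$ with $X(a)=g(aI)g^{-1}$ for $a\in\HH$. The substitution
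\[ \varepsilon\mapsto1,\qquad Y_i\mapsto g(y_iI)g^{-1}-X(y_i) \]
takes $\psi(f)$ to $g(fI)g^{-1}\in M_N(U)$ for every $f\in R$. So the value of $\psi(T)$ at $\varepsilon=1$ is full over $R'$, and hence invertible over $U'$. Therefore $\psi(T)$ is invertible over $U'(\varepsilon)$, since a vector in its kernel could be scaled to a polynomial vector that does not vanish at $\varepsilon=1$.

Thus $\psi$ extends to a $*$-homomorphism $U\to M_N\bigl(U'((\varepsilon))\bigr)$, and $\sigma_X=\frac1N\sigma'\psi$ is a signature. If $X(A)$ is invertible, write $\psi(A)=X(A)(I+C)$, where $C$ is divisible by $\varepsilon$. The binomial series $P=(I+C)^{1/2}$ satisfies $P^*X(A)P=\psi(A)$, which proves \eqref{eq:point}.

\emph{Step 3: one signature for all points.} Choose a countable dense set of points of each size. List all these points as $X_1,X_2,\dots$, of sizes $N_1,N_2,\dots$, with each point occurring infinitely often. Choose positive integers $q_1\mid q_2\mid\cdots$ that grow so fast that
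\[ q_J\sum_{j>J}N_j/q_j\longrightarrow0 . \]
A positive multiple $\sigma$ of $\sum_j(N_j/q_j)\,\sigma_{X_j}$ is a signature of $U$. Since $U$ is finitely generated, $(U,\sigma)$ embeds in $\Omega$. This defines $\pi$ over $\Omega$.

Suppose that $\pi(H)$ and $\pi(H')$, of size $n$, are unitarily similar. Let $s\in\RR$ not be an eigenvalue of any $X_j\pi(H)$ or $X_j\pi(H')$, and put
\[ a_j=\sgn\bigl(X_j\pi(H)-sI\bigr)-\sgn\bigl(X_j\pi(H')-sI\bigr). \]
Then $|a_j|\le2nN_j$, and $\sum_ja_j/q_j=0$ by \eqref{eq:point}. The integers $q_J\sum_{j\le J}a_j/q_j$ therefore tend to $0$. So $a_j=0$ for all large $j$, and hence for all $j$, because each point recurs.

Only countably many $s$ were excluded, so $X_j\pi(H)$ and $X_j\pi(H')$ have the same eigenvalues. By continuity and Step~1,
\begin{equation}\label{eq:traces}
\tr\rho(H)^l=\tr\rho(H')^l\qquad(l\ge1)
\end{equation}
for every representation $\rho$ of $\RR Q$ on a space $V$. Here $\rho(H)$ acts on $\bigoplus_p\rho(1_{c(p)})V$.

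\emph{Step 4: the traces determine $H$.} Let $P$ be the left $S$-module of rows $v=(v_p)$ with $v_p\in K_{c(p)}$, with the inner product
\[ \langle v,w\rangle=\sum_p(\dim_\RR K_{c(p)})\operatorname{Re}(v_pw_p^*) . \]
The formula $\langle\rho_H(m)v,w\rangle=\langle m,wHv^*\rangle$ defines a bimodule map $\rho_H$ on $M$ that commutes with the involutions. So it gives a representation $\rho_H$ of $\RR Q$ on $P$.

For a representation $\rho$ on $V$, define $\Gamma:P\otimes_\RR V\to\bigoplus_p\rho(1_{c(p)})V$ by $\Gamma(v\otimes x)=(\rho(v_p^*)x)_p$. The weights in the inner product give $\Gamma\Gamma^T=I$. Moreover,
\[ \langle\rho(H)\Gamma(v\otimes x),\Gamma(w\otimes x')\rangle=\langle\rho(wHv^*)x,x'\rangle=\sum_i\langle\rho_H(m_i)v,w\rangle\langle\rho(m_i)x,x'\rangle . \]
Thus $\Gamma^T\rho(H)\Gamma=\sum_i\rho_H(m_i)\otimes\rho(m_i)$. Taking traces of powers gives
\[ \tr\rho(H)^l=\sum_\omega\tr\rho_H(\omega)\,\tr\rho(\omega), \]
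where $\omega$ runs over the words of length $l$ in $m_1,\dots,m_r$.

Apply \eqref{eq:traces} with $\rho=\rho_H$ and with $\rho=\rho_{H'}$, and subtract. The result is
\[ \sum_\omega\bigl(\tr\rho_H(\omega)-\tr\rho_{H'}(\omega)\bigr)^2=0 . \]
The two representations also agree on $S$, so they have the same character. They are semisimple, and hence isomorphic. The orthogonal factor in the polar decomposition of an isomorphism from $\rho_H$ to $\rho_{H'}$ is again an isomorphism. It commutes with $S$, so it has the form $v\mapsto vu$ for a unitary matrix $u$ over $S$. Then $\langle m,wHv^*\rangle=\langle m,wuH'u^*v^*\rangle$ for all $m,v,w$, that is, $H=uH'u^*$.
\end{proof}

Since $\pi$ maps unitary matrices to unitary matrices, this proves Theorem~\ref{thm:C}(3). By Theorem~\ref{thm:B}(3), a Hermitian matrix of degree one is therefore determined, up to unitary similarity, by its positions and by the ranks and signatures of $\pi(H)-sI$ for $s\in\RR$.

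The assumption on the vertices is necessary. At any other vertex, $-1_c$ is a Hermitian square~\cite[Section~3.3]{Gutin}, so $\RR Q$ has no $*$-embedding in a matrix ring with the conjugate transpose over a formally real $*$-field.

\section{Limitations and Open Problems}\label{sec:limits}

\begin{itemize}
\item \emph{Size of the extension.} Closed fields are constructed with the axiom of choice, and they are not algebraic over the given field. Theorem~\ref{thm:B}(6) gives uniqueness only for first-order properties.
\item \emph{Baer orderings.} A Baer ordering extends to a closed field as a signature, but not as a Baer ordering (Remark~\ref{rem:real-values}). We do not know whether every Baer-ordered $*$-field has a Baer-ordered extension satisfying the spectral theorem.
\item \emph{Iteration.} Every Jacobi rotation, and the final diagonal form, exist over a closed field. We make no claim about the convergence of the Jacobi or QR iterations there, or about effective computation.
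\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{Amitsur} S. A. Amitsur. Rational identities and applications to algebra and geometry. \emph{J. Algebra}, 3:304--359, 1966.
\bibitem{AS} E. Artin and O. Schreier. Algebraische Konstruktion reeller K\"orper. \emph{Abh. Math. Sem. Univ. Hamburg}, 5:85--99, 1927.
\bibitem{AU} V. Astier and T. Unger. Signatures of hermitian forms, positivity, and an answer to a question of Procesi and Schacher. arXiv:1511.06330.
\bibitem{BD} G. M. Bergman and W. Dicks. Universal derivations and universal ring constructions. \emph{Pacific J. Math.}, 79:293--337, 1978.
\bibitem{Cappell} S. E. Cappell. Unitary nilpotent groups and Hermitian $K$-theory. I. \emph{Bull. Amer. Math. Soc.}, 80:1117--1122, 1974.
\bibitem{Cim} J. Cimpri\v c. Formally real involutions on central simple algebras. arXiv:0807.5017.
\bibitem{Cohn73} P. M. Cohn. The similarity reduction of matrices over a skew field. \emph{Math. Z.}, 132:151--163, 1973.
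\bibitem{Cohn95} P. M. Cohn. \emph{Skew Fields: Theory of General Division Rings}. Cambridge University Press, 1995.
\bibitem{Cohn06} P. M. Cohn. \emph{Free Ideal Rings and Localization in General Rings}. Cambridge University Press, 2006.
\bibitem{DKMV} H. Derksen, I. Klep, V. Makam, and J. Vol\v ci\v c. Ranks of linear matrix pencils separate simultaneous similarity orbits. arXiv:2109.09418.
\bibitem{Dicks} W. Dicks. Mayer--Vietoris presentations over colimits of rings. \emph{Proc. London Math. Soc.}, 34:557--576, 1977.
\bibitem{Gutin} R. Gutin. \emph{Automating the Derivation of Advanced Algorithms in Numerical Linear Algebra using Associative Algebras with Involution}. PhD thesis, Imperial College London, 2026. arXiv:2611.14831.
\bibitem{HKV} J. W. Helton, I. Klep, and J. Vol\v ci\v c. Geometry of free loci and factorization of noncommutative polynomials. \emph{Adv. Math.}, 331:589--626, 2018. arXiv:1708.05378.
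\bibitem{Hodges} W. Hodges. \emph{Model Theory}. Cambridge University Press, 1993.
\bibitem{Hol77} S. S. Holland, Jr. Orderings and square roots in $*$-fields. \emph{J. Algebra}, 46:207--219, 1977.
\bibitem{Hol80} S. S. Holland, Jr. $*$-Valuations and ordered $*$-fields. \emph{Trans. Amer. Math. Soc.}, 262:219--243, 1980.
\bibitem{Kad} R. V. Kadison. Diagonalizing matrices. \emph{Amer. J. Math.}, 106:1451--1468, 1984.
\bibitem{KVV} D. S. Kaliuzhnyi-Verbovetskyi and V. Vinnikov. Noncommutative rational functions, their difference-differential calculus and realizations. \emph{Multidimens. Syst. Signal Process.}, 23:49--77, 2012.
\bibitem{KV} I. Klep and J. Vol\v ci\v c. Commutators in free skew fields. arXiv:2611.13357.
\bibitem{Lam} T. Y. Lam. \emph{Introduction to Quadratic Forms over Fields}. American Mathematical Society, 2005.
\bibitem{MSV} D. Mornhinweg, D. B. Shapiro, and K. G. Valente. The principal axis theorem over arbitrary fields. \emph{Amer. Math. Monthly}, 100:749--754, 1993.
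\bibitem{Procesi} C. Procesi. The invariant theory of $n\times n$ matrices. \emph{Adv. Math.}, 19:306--381, 1976.
\bibitem{Ranicki} A. Ranicki. Noncommutative localization in algebraic $L$-theory. \emph{Adv. Math.}, 220:894--912, 2009.
\bibitem{Scharlau} W. Scharlau. \emph{Quadratic and Hermitian Forms}. Springer, 1985.
\bibitem{Schofield} A. H. Schofield. \emph{Representations of Rings over Skew Fields}. Cambridge University Press, 1985.
\bibitem{Vol} J. Vol\v ci\v c. Hilbert's 17th problem in free skew fields. arXiv:2101.02314.
\end{thebibliography}

\end{document}
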